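\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algpseudocode}
\usepackage[ruled]{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Opt}{\mathrm{Opt}}

\begin{document}

\title{Order-Optimal Randomized Competitive Ratios for Online Service Placement with Look-Ahead and Hard Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Wang, Zhou and Li study the online placement of $K$ services on $M$ capacitated base stations with $L$ slots of look-ahead. Their overall competitive ratio is stated for $\lceil r\rceil<L+1$ and exceeds $2+\lceil r\rceil$, where $r$ is the largest ratio of a loading price to a storage price. We determine the best ratio for their integral problem, up to a constant factor in its excess over one. Suppose that at most $H$ replicas fit in the network at once. For all $M,K\ge2$, $\max\{M,2K\}\le H\le MK$, $r>0$ and $L\ge0$, the optimal randomized ratio against an oblivious adversary, in the worst case over networks with any number of users, is
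\[
1+\Theta\left(\min\left\{\frac r{L+1},\ H\ln\left(1+\frac{MK}H\right)\right\}\right).
\]
The first term comes from a known fixed-horizon argument. We contribute the second term and the matching lower bound. On every network we also obtain a ratio logarithmic in the number of placements that fit in storage, whereas the general theory of task systems gives a squared logarithm. With look-ahead, replicas whose price ratio is at most $s(L+1)$ can be left out of this count for an additive $O(1+s)$. Our algorithms meet all capacities exactly. They take exponential time, and finding even one feasible placement is NP-hard.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}

In mobile edge computing (MEC), small-cell base stations (SBSs) keep replicas of services close to their users. An operator pays to load a replica, to keep it in storage, and to send requests to it. Storage and bandwidth are limited, so making room for one service can displace many others. A short forecast helps the operator to avoid loading the same replicas repeatedly.

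Su et al.~\cite{Su} model this as an online mixed-integer program with a forecast of $L$ slots. They solve a regularized relaxation and round its solution. For $L\ge1$ and $\lceil r\rceil<L+1$, their Theorems 1 and 2 state the ratio $r_1r_2$, where
\begin{equation}\label{eq:old}
r_1=1+\frac{3\eta\left(1+\frac{\varepsilon}{MK}\right)\lceil r\rceil}{L+1},\qquad
r_2=2+\lceil r\rceil,\qquad \eta=\ln\left(1+\frac{MK}\varepsilon\right).
\end{equation}
Here $M$ counts the SBSs, $K$ counts the services, $\varepsilon>0$ is a parameter, and $r$ is the largest ratio of a replica's loading price to its storage price.

Two other guarantees follow from the literature. Fixed-horizon control with a random offset gives $1+r/(L+1)$, by the arguments of~\cite{AFHC,LGW}. This is smaller than~\eqref{eq:old}, but a single replica with cheap storage makes it arbitrarily large. Algorithms for metrical task systems give $O(\log^2|\X|)$, where $\X$ is the set of placements that fit in storage~\cite{BCLL}. They make no use of the forecast. The minimum of these two bounds is the best guarantee we know in the published literature for the integral problem with hard capacities. It leaves three questions.

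\emph{What ratio is possible when prices are arbitrary and storage is limited?}

\emph{Does look-ahead still help when a few replicas have very large price ratios?}

\emph{How much must every online algorithm lose, for given prices, storage and look-ahead?}

\subsection{Methodology and Contributions}

We work directly with integral placements. All guarantees are in expectation, for demand sequences fixed in advance. Write $\rho=r/(L+1)$, and let $H$ bound the number of replicas that fit in the network at once.

$\bullet$ \emph{Random Terminal Prices.} Without look-ahead, and for arbitrary prices and service sizes, we obtain the ratio
\[
1+\min\{2H\ln(1+MK/H),\ 6\log_2|\X|\}
\]
(Theorem~\ref{thm:rtp}). This replaces the squared logarithm by a logarithm on every network.

$\bullet$ \emph{Anchored Episodes.} Let $\X_{B(s)}$ consist of the placements that use only replicas with price ratio above $s(L+1)$. We obtain the ratio $1+15\Lambda$, where
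\begin{equation}\label{eq:Lambda}
\Lambda=\min_{s\ge0}\left\{s+\log_2|\X_{B(s)}|\right\}\le\min\{\rho,\log_2|\X|\}
\end{equation}
(Theorems~\ref{thm:ae} and~\ref{thm:upper}). The quantity $\Lambda$ can stay bounded while $\rho$ and $|\X|$ both tend to infinity.

$\bullet$ \emph{Matching Lower Bound.} For $M,K\ge2$, $\max\{M,2K\}\le H\le MK$, and all $r>0$ and $L\ge0$, we construct a network on which every randomized algorithm has ratio $1+\Omega(\min\{\rho,H\ln(1+MK/H)\})$ (Theorem~\ref{thm:lower}). The network has unit sizes and uniform loading and storage prices. It may have $2^M-1$ users, and its demands may span an exponential range.

These results concern the competitive ratio. Unlike the method of~\cite{Su}, our algorithms are not polynomial-time. Section~\ref{sec:problem} shows that this is unavoidable for an algorithm that is always feasible, unless $\mathrm{NP}=\mathrm{RP}$.

\section{Literature Review}

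Buchbinder et al.~\cite{BCN} use a shifted entropy regularizer for fractional covering with switching costs. Shi et al.~\cite{SLJ} combine it with look-ahead and prove a lower bound for that setting. Their algorithm is the basis of~\cite{Su}. Bhattacharya et al.~\cite{BBLS} obtain logarithmic ratios for fractional packing and covering when the packing constraints may be slightly violated.

Lin et al.~\cite{AFHC} average fixed-horizon solutions over all offsets and obtain a ratio of the form $1+r/(L+1)$ for convex costs. Lin, Goel and Wierman~\cite{LGW} draw one offset at random in order to handle non-convex costs. We regard the bound $1+\rho$ as theirs and include its short proof for completeness.

Integral placement is a case of the task systems of Borodin et al.~\cite{BLS}. Bubeck et al.~\cite{BCLL} give the ratio $O(\log^2n)$ on $n$ states. Bubeck, Coester and Rabani~\cite{BCR} show that this is tight for some metrics and that $\Omega(\log n)$ is necessary for all. Those lower bounds choose the tasks freely. Here each task must come from a demand vector, and a long sequence makes the optimum pay for storage.

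Our closest algorithmic predecessor is Sellke's functional Steiner point~\cite{Sellke}. It averages the minimizers of the work function minus a linear function, and is $(d+1)$-competitive for convex costs in dimension $d$. Christianson~\cite{Chr} shows that linear growth is necessary for that problem in every norm. An average of placements is not integral, so we follow a single random minimizer, as in the perturbed-leader method of Kalai and Vempala~\cite{KV}. The distribution of our perturbation comes from the regularizer of~\cite{BCN,SLJ,Su}. The rescaling of tasks in Section~\ref{sec:ae} is borrowed from unfair task systems~\cite{BBBT}.

Our lower bound uses random elimination of states, which is standard for task systems, and repeats requests to defeat look-ahead, as in~\cite{LGW,SLJ}. Its codes draw on Gilbert's greedy argument~\cite{Gilbert}, product codes, and the graph codes of Tanner~\cite{Tanner} and Sipser and Spielman~\cite{SS}. What we add is a way to enforce such codes through storage, bandwidth and user locations.

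\section{System Model and Problem Definition}

\subsection{The MEC Network}

We use the model of~\cite{Su} and write $[a]=\{1,\dots,a\}$. SBS $m\in[M]$ has storage $R_m\ge0$ and bandwidth $C_m\ge0$. Service $k\in[K]$ has size $r_k>0$ and uses bandwidth $c_k\ge0$ per request. In slot $t\in[T]$, user $n\in[N]$ has demand $\lambda_{n,k}(t)\ge0$ for service $k$.

The variable $x_{m,k}(t)\in\{0,1\}$ says whether $m$ stores $k$, and $x(0)=0$. The variable $y_{m,n,k}(t)$ is the fraction of $\lambda_{n,k}(t)$ sent to $m$.

\subsection{Cost Structure}

Keeping $k$ at $m$ costs $l_{m,k}\ge0$ per slot, and loading it costs $b_{m,k}>0$. One unit of traffic between $m$ and $n$ costs $d_{m,n}>0$. The loading cost of changing from $u$ to $v$ is
\[
\sigma(u,v)=b\cdot(v-u)^+,
\]
which satisfies the triangle inequality. A \emph{network} consists of all the data other than the demands.

\subsection{Problem Definition}\label{sec:problem}

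Let $\OPT$ be the minimum of
\begin{equation}\label{eq:obj}
\sum_{t=1}^T\Big(l\cdot x(t)+\sum_{m,n,k}d_{m,n}\lambda_{n,k}(t)y_{m,n,k}(t)+\sigma(x(t-1),x(t))\Big)
\end{equation}
over binary $x$ and real $y$ that satisfy, for all indices,
\begin{gather}
0\le y_{m,n,k}(t)\le x_{m,k}(t),\qquad \sum_my_{m,n,k}(t)\ge1,\label{eq:cover}\\
\sum_kr_kx_{m,k}(t)\le R_m,\qquad \sum_{n,k}c_k\lambda_{n,k}(t)y_{m,n,k}(t)\le C_m.\label{eq:cap}
\end{gather}
We consider only demands for which every slot is feasible. In slot $t$, an online algorithm knows the network and the demands through slot $\min\{t+L,T\}$. It is \emph{$\alpha$-competitive} if it always satisfies~\eqref{eq:cover}--\eqref{eq:cap} and has expected cost at most $\alpha\OPT$ on every fixed demand sequence.

A \emph{replica} is a pair $i=(m,k)$ with $r_k\le R_m$. Let $I$ be the set of replicas, and put $r=\max_{i\in I}b_i/l_i$, which may be infinite. Let $\X\subseteq\{0,1\}^I$ be the set of \emph{placements}, that is, vectors satisfying the storage constraints. Each has at most $H$ ones. For $B\subseteq I$, let $\X_B$ be the set of placements supported in $B$.

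For $x\in\X$, let $f_t(x)$ be $l\cdot x$ plus the least traffic cost of a feasible schedule in slot $t$. Put $f_t(x)=\infty$ if there is no such schedule. Then~\eqref{eq:obj} becomes $\sum_t[f_t(x(t))+\sigma(x(t-1),x(t))]$.

\textbf{\emph{Algorithmic challenges.}} First, \eqref{eq:cover} requires every service to be stored somewhere. With two SBSs of storage $\frac12\sum_kr_k$ each, feasibility is the NP-complete Partition problem.

Second, the relaxation can be arbitrarily cheaper than $\OPT$. Take one slot, two services of size one, and three SBSs with unit storage and ample bandwidth. Let $l=b=1$. There are three users, with $d_{m,n}=D$ for $m=n$ and $d_{m,n}=1$ otherwise, and all demands equal one. The fractional placement $x\equiv\frac12$ costs $12$. Every feasible integral placement has a service with only one replica, so it costs at least $D$.

Hence no feasible rounding loses only a function of $r$ in general. The factor $r_2$ in~\cite{Su} is computed with the fractional schedule unchanged, and that schedule need not satisfy~\eqref{eq:cover} after rounding. We do not use any result of~\cite{Su}.

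\subsection{Basic Idea}

\textbf{\emph{Step 1.}} In Section~\ref{sec:rtp}, each replica receives a random price, which is refunded if the replica is held at the end. We follow the last placement of the best solution so far under these refunds.

\textbf{\emph{Step 2.}} In Section~\ref{sec:ae}, we apply this rule once per episode, and only to replicas that are expensive to reload. The forecast handles the other replicas.

\textbf{\emph{Step 3.}} In Section~\ref{sec:lower}, we make the affordable placements form an error-correcting code. Each new bit of information then forces an online algorithm to reload a constant fraction of its storage in expectation.

\section{Online Algorithm with Random Terminal Prices}\label{sec:rtp}

\subsection{Algorithm Design}

We state the algorithm for general tasks, because we use it twice. Fix $B\subseteq I$. Tasks $h_1,\dots,h_T:\X_B\to[0,\infty]$ arrive one at a time, and each is finite somewhere. After seeing $h_t$ we choose $u_t\in\X_B$, starting from $u_0=0$. Let $\Opt(h)$ be the offline minimum of $\sum_t[h_t(u_t)+\sigma(u_{t-1},u_t)]$.

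Set $V_0(0)=0$ and $V_0(u)=\infty$ for $u\ne0$, and define
\begin{equation}\label{eq:V}
V_t(u)=h_t(u)+\min_{v\in\X_B}\{V_{t-1}(v)+\sigma(v,u)\}.
\end{equation}
Thus $\Opt(h)=\min_uV_T(u)$. The algorithm takes a rate $\eta_i>0$ for each $i\in B$. Put $\kappa_i=1/(e^{\eta_i}-1)$.

\begin{algorithm}[ht]
\caption{Random Terminal Prices (RTP)}
\begin{algorithmic}[1]
\State Draw independent $U_i$, uniform on $[0,1]$, and set $\theta_i=\dfrac{b_i}{\eta_i}\ln\dfrac{1+\kappa_i}{U_i+\kappa_i}$ for $i\in B$.
\For{$t=1,2,\dots$}
\State Compute $V_t$ by~\eqref{eq:V}.
\State Output the lexicographically first minimizer $u_t$ of $V_t(u)-\theta\cdot u$ over $\X_B$.
\EndFor
\end{algorithmic}
\end{algorithm}

The prices are drawn once and satisfy $0\le\theta_i\le b_i$. Their formula is that of the boundary dual variable in~\cite{Su}, with a uniform random number in place of the fractional placement.

\subsection{Competitive Analysis}

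For $\theta\in\prod_{i\in B}[0,b_i]$ and $0\le t\le T$, let
\[
\Phi_t(\theta)=\min_{u\in\X_B}\{V_t(u)-\theta\cdot u\}.
\]
In particular, $\Phi_0=0$. For the analysis, add a last step with $\Phi_{T+1}\equiv\Opt(h)$ and $u_{T+1}=0$. Write $\Delta_t=\Phi_t-\Phi_{t-1}$. For every $\theta$,
\begin{equation}\label{eq:tel}
\sum_{t=1}^{T+1}\Delta_t(\theta)=\Opt(h).
\end{equation}

\textbf{\emph{(1) Bounding the task cost.}}

\begin{lemma}\label{lem:task}
For every $\theta\in\prod_i[0,b_i]$, all $\Delta_t(\theta)$ are nonnegative, and $\sum_{t=1}^Th_t(u_t)\le\Opt(h)$.
\end{lemma}

\begin{IEEEproof}
Since $\sigma(v,u)\ge\theta\cdot(u-v)$, equation~\eqref{eq:V} gives $V_t(u)-\theta\cdot u\ge h_t(u)+\Phi_{t-1}(\theta)$. Taking $u=u_t$ gives $\Delta_t\ge h_t(u_t)\ge0$ for $t\le T$. Also $\Phi_T\le\Opt(h)$ because $\theta\ge0$, so $\Delta_{T+1}\ge0$. Now apply~\eqref{eq:tel}.
\end{IEEEproof}

\textbf{\emph{(2) Bounding the loading cost.}}
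We charge evictions mainly to the replicas currently stored. This is how the storage limit enters the bound. Define
\[
\Gamma_B=\max_{u\in\X_B}\sum_{i\in B}\eta_iu_i+\sum_{i\in B}\eta_i\kappa_i.
\]

\begin{lemma}\label{lem:load}
RTP satisfies $\E\sum_{t=1}^T\sigma(u_{t-1},u_t)\le\Gamma_B\Opt(h)$.
\end{lemma}

\begin{IEEEproof}
Since $u_0=u_{T+1}=0$, each replica is loaded as often as it is evicted. We may therefore charge $b_i$ for each eviction of $i$ in steps $1,\dots,T+1$.

Fix $i$ and all prices other than $\theta_i$. Regard $\Phi_t$ and $u_t$ as functions of $v=\theta_i\in[0,b_i]$. For $t\le T$, splitting the minimum according to $u_i$ gives $\Phi_t(v)=\min\{P_0,P_1-v\}$. Here $P_0$ and $P_1$ do not depend on $v$, and at least one is finite. Let $\tau_t$ be $P_1-P_0$, clipped to $[0,b_i]$. Then
\begin{equation}\label{eq:thr}
\Phi_t(v)=\Phi_t(0)-(v-\tau_t)^+,\qquad
u_{t,i}(v)=\mathbf1[v>\tau_t]\quad\text{for }v\ne\tau_t.
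\end{equation}
These identities also hold for $t=T+1$, with $\tau_{T+1}=b_i$.

An eviction in step $t$ has probability zero unless $\tau_{t-1}<\tau_t$, so assume this inequality. By~\eqref{eq:thr} and $\Delta_t(0)\ge0$,
\[
\Delta_t(v)\ge(v-\tau_{t-1})^+-(v-\tau_t)^+
=\int_{\tau_{t-1}}^{\tau_t}\mathbf1[v>\xi]\,d\xi.
\]
The integral vanishes for $v\le\tau_{t-1}$, so it is at most $u_{t-1,i}(v)\Delta_t(v)$. Let $G(\xi)=\Pr(\theta_i>\xi)$. Averaging over $v$, and separately taking $v=b_i$, we obtain
\begin{equation}\label{eq:two}
\int_{\tau_{t-1}}^{\tau_t}G(\xi)\,d\xi\le\E_{\theta_i}[u_{t-1,i}\Delta_t],
\qquad \tau_t-\tau_{t-1}\le\Delta_t(b_i).
\end{equation}
Our distribution has $G(\xi)=(1+\kappa_i)e^{-\eta_i\xi/b_i}-\kappa_i$ on $[0,b_i]$, so $-b_iG'=\eta_i(G+\kappa_i)$. The expected charge in step $t$ is therefore
\[
b_i\big(G(\tau_{t-1})-G(\tau_t)\big)
=\eta_i\int_{\tau_{t-1}}^{\tau_t}(G(\xi)+\kappa_i)\,d\xi
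\le\eta_i\E_{\theta_i}[u_{t-1,i}\Delta_t]+\eta_i\kappa_i\Delta_t(b_i),
\]
by~\eqref{eq:two}. The right side is nonnegative, so it also bounds the charge when $\tau_{t-1}\ge\tau_t$.

Sum over $t$, average over the other prices, and sum over $i$. By~\eqref{eq:tel}, the second terms total $\sum_i\eta_i\kappa_i\Opt(h)$. The first terms total $\E\sum_t(\eta\cdot u_{t-1})\Delta_t$, which is at most $\max_{u\in\X_B}(\eta\cdot u)\Opt(h)$.
\end{IEEEproof}

\textbf{\emph{(3) Choosing the rates.}}

\begin{lemma}\label{lem:rates}
For every $B\subseteq I$ there are rates, depending only on $B$ and the network, such that
\[
\Gamma_B\le\min\{2H\ln(1+MK/H),\ 6\log_2|\X_B|\}.
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

\textbf{\emph{(4) Obtaining the ratio.}}

\begin{theorem}\label{thm:rtp}
On every network, RTP with $B=I$, $h_t=f_t$ and the rates of Lemma~\ref{lem:rates} uses no look-ahead and has competitive ratio at most
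\[
1+\min\{2H\ln(1+MK/H),\ 6\log_2|\X|\}.
\]
\end{theorem}

\begin{IEEEproof}
Here $\Opt(h)=\OPT$. Use the placement $u_t$ with a cheapest schedule. Lemma~\ref{lem:task} shows that $f_t(u_t)$ is finite for every $\theta$, so this solution is always feasible. Adding the bounds of Lemmas~\ref{lem:task} and~\ref{lem:load} gives the ratio $1+\Gamma_I$.
\end{IEEEproof}

Each slot requires $|\X|$ linear programs and $O(MK|\X|^2)$ further arithmetic operations.

\section{Online Algorithm with Anchored Episodes}\label{sec:ae}

\subsection{Algorithm Design}

Fix $s\ge0$ and let
\[
B=B(s)=\{i\in I:b_i>s(L+1)l_i\}.
\]
Reloading a replica outside $B$ once every $L+1$ slots costs at most $s$ times as much as storing it throughout. We therefore plan for one episode at a time and carry over only an \emph{anchor} $u\in\X_B$.

For an episode consisting of slots $t_{j-1}+1,\dots,t_j$, define
\begin{equation}\label{eq:F}
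F_j(u)=\min\Big\{\sum_{t=t_{j-1}+1}^{t_j}\big[f_t(x(t))+\sigma(x(t-1),x(t))\big]+\sigma(x(t_j),u)\Big\},
\end{equation}
where $x(t_{j-1})=u$ and the other $x(t)$ range over $\X$. This is the cost of serving the episode from $u$ and restoring $u$ afterwards.

\begin{algorithm}[ht]
\caption{Anchored Episodes (AE) with threshold $s$}
\begin{algorithmic}[1]
\State Draw $\pi$ uniformly from $\{0,\dots,L\}$. End an episode at each slot $t\equiv\pi\pmod{L+1}$, and at $T$.
\State Independently start RTP on $\X_{B(s)}$, with the rates of Lemma~\ref{lem:rates}.
\For{each episode $j$, in its first slot}
\State Give RTP the task $h_j=F_j/(2+s)$ and receive $u_j$.
\State During the episode, use placements and schedules that attain $F_j(u_j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

An episode has at most $L+1$ slots, so its demands are known when it begins. Every $F_j(u)$ is finite, so AE is always feasible. The anchors are used only for planning and need not be loaded.

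\subsection{Algorithm Analysis}

Fix an optimal solution $x^*$. Put $t_0=0$ and $u_0^*=0$, and let $u_j^*$ be the restriction of $x^*(t_{j-1})$ to $B$.

\begin{lemma}\label{lem:bench}
For every $\pi$, we have $\sum_j\sigma(u_{j-1}^*,u_j^*)\le\OPT$. Moreover,
\[
\E_\pi\sum_jF_j(u_j^*)\le(2+s)\OPT.
\]
If $B$ is empty, $2+s$ can be replaced by $1+s$.
\end{lemma}

\begin{IEEEproof}
The first claim follows from the triangle inequality. For the second, use $x^*$ for the slots of the episode in~\eqref{eq:F}. Beyond the cost of $x^*$ in that episode, this costs at most
\[
\sum_{i\notin B}b_ix_i^*(t_{j-1})+\sum_{i\in B}b_i\big(x_i^*(t_{j-1})-x_i^*(t_j)\big)^+.
\]
Each slot $1\le t<T$ ends an episode with probability $1/(L+1)$. The first sums therefore have expected total at most $s\sum_tl\cdot x^*(t)\le s\OPT$. The second sums count evictions made by $x^*$. Each eviction follows its own loading, so they total at most $\OPT$. They vanish if $B$ is empty.
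\end{IEEEproof}

\begin{theorem}\label{thm:ae}
For every network, $L\ge0$ and $s\ge0$, AE has competitive ratio at most
\[
4+2s+12\log_2|\X_{B(s)}|.
\]
If $B(s)$ is empty, its ratio is at most $1+s$.
\end{theorem}

\begin{IEEEproof}
The move from the last placement of episode $j-1$ to the first placement of episode $j$ costs no more than passing through $u_{j-1}$ and $u_j$. Thus AE pays at most $\sum_j[F_j(u_j)+\sigma(u_{j-1},u_j)]$.

Given $\pi$, the tasks do not depend on $\theta$. Lemmas~\ref{lem:task} and~\ref{lem:load} bound the conditional expected cost by $(2+s+\Gamma_B)\Opt(h)$. The anchors of Lemma~\ref{lem:bench} show that $\E_\pi\Opt(h)\le2\OPT$. Lemma~\ref{lem:rates} now gives the first claim.

If $B$ is empty, all anchors are zero. The cost is at most $\sum_jF_j(0)$, and Lemma~\ref{lem:bench} applies directly. This case is the argument of~\cite{AFHC,LGW}.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
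For every network and every $L\ge0$, there is a randomized online algorithm with competitive ratio at most
\[
1+\min\left\{\frac r{L+1},\ 2H\ln\left(1+\frac{MK}H\right),\ 15\Lambda\right\},
\]
where $\Lambda$ is defined in~\eqref{eq:Lambda}.
\end{theorem}

\begin{IEEEproof}
The three terms are known in advance, so it suffices to attain each one. For finite $\rho$, the first is Theorem~\ref{thm:ae} with $s=\rho$. The second is Theorem~\ref{thm:rtp}.

For the third, $\log_2|\X_{B(s)}|$ is a nonincreasing, right-continuous step function of $s$, so some $s$ attains $\Lambda$. If $B(s)$ is empty, AE has ratio at most $1+\Lambda$. Otherwise $Z=\log_2|\X_{B(s)}|\ge1$, and $4+2s+12Z\le1+15(s+Z)=1+15\Lambda$.
\end{IEEEproof}

For example, suppose that one service has free storage and all other replicas satisfy $b_i\le(L+1)l_i$. Then $\rho=\infty$. Also $\log_2|\X|\ge K$, since a feasible placement has at least $K$ replicas and all its subsets fit. Yet $\Lambda\le M+1$, however large $K$ is.

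\section{A Matching Lower Bound}\label{sec:lower}

\subsection{Instance Design}

Fix integers $q\ge2$ and $w\ge1$, and a positive multiple $J$ of $q$. A \emph{word} is a matrix $z\in[q]^{w\times J}$. It is \emph{balanced} if each symbol occurs $J/q$ times in each row. We will use $w$ groups of $q$ SBSs, and $z_{g,k}$ will name the SBS of group $g$ that stores service $k$.

Take sets $\mathcal Z_k\subseteq[q]^w$ and nonnegative integers $a_{g,k},A_{g,j}$ with $\sum_ka_{g,k}=\sum_jA_{g,j}$ for each $g$. The set of all balanced words satisfying
\begin{equation}\label{eq:code}
z_{\cdot,k}\in\mathcal Z_k\quad(k\in[J]),\qquad
\sum_{k:z_{g,k}=j}a_{g,k}=A_{g,j}\quad(g\in[w],\ j\in[q])
\end{equation}
is called a \emph{realizable code}. Put $\delta=2^{-15}$ and $w_0=2^{18}$. We have not optimized the constants.

\begin{lemma}\label{lem:code}
Suppose that (a) $q=2$, or (b) $w\ge w_0$ and $2q$ divides $J$. Then there is a realizable code with at least $q^{wJ/6}$ words, any two of which differ in at least $\delta wJ$ entries.
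\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

Given a realizable code with $qw\le M$ and $J\le K$, we build a network as follows.

\emph{Services and SBSs.} Let $r_k=c_k=1$, $b_{m,k}=1$ and $l_{m,k}=1/r$. Services $1,\dots,J$ are \emph{active}. Label $qw$ SBSs by the pairs $(g,j)\in[w]\times[q]$, and give the other SBSs zero capacity. SBS $(g,j)$ has storage $J/q$ and bandwidth $A_{g,j}+\frac12$. SBS $(1,1)$ has $K-J$ additional units of storage. The total storage is $H_0=wJ+K-J$.

\emph{Users.} There is one user for each nonempty set $S$ of labeled SBSs. Its traffic price is $\epsilon$ to members of $S$ and $D$ to all other SBSs. We call the latter links \emph{far}. The positive numbers $\epsilon$ and $D$ are fixed later.

\emph{Demands.} Let $\nu=1/(2NK)$. The \emph{demand of the code} has the following nonzero entries.
\begin{enumerate}
\item The user whose set is group $g$ demands $a_{g,k}+\nu$ of each active service $k$.
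\item For each active $k$ and each $v\in[q]^w\setminus\mathcal Z_k$, the user with set $\{(g,j):j\ne v_g\}$ demands $\nu$ of $k$.
\item The user with set $\{(1,1)\}$ demands $\nu$ of each inactive service.
\end{enumerate}
The terms $\nu$ add up to at most $\frac12$. Note that the sets $\mathcal Z_k$ affect only the demands.

We identify a balanced word $z$ with the placement that stores each active $k$ at $(g,z_{g,k})$ for every $g$, and each inactive service at $(1,1)$. This placement has $H_0$ replicas. Call a placement \emph{local} if it has a feasible schedule with no traffic on far links.

\begin{lemma}\label{lem:local}
Under the demand of a realizable code, the local placements are exactly the words of that code.
\end{lemma}

\begin{IEEEproof}
Take a local placement. By demand 3), every inactive service is at $(1,1)$. This leaves $J/q$ units at each labeled SBS, and hence $J$ units in each group. By demand 1), each group stores all $J$ active services. It stores each exactly once, so the placement is a balanced word $z$.

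All of demand 1) for $g$ and $k$ goes to $(g,z_{g,k})$. The integer $\sum_{k:z_{g,k}=j}a_{g,k}$ is thus at most $A_{g,j}+\frac12$, and therefore at most $A_{g,j}$. Summing over $j$ forces equality in each case. Finally, demand 2) for $k$ and $v$ can avoid far links only if $z_{\cdot,k}\ne v$. This proves~\eqref{eq:code}.

Conversely, a codeword has a replica within each user's set for each service that the user demands. Sending each demand to such a replica puts load at most $A_{g,j}+\frac12$ on $(g,j)$. Pairs $(n,k)$ with zero demand can be assigned to any replica of $k$.
\end{IEEEproof}

\subsection{Competitive Analysis}

\begin{lemma}\label{lem:split}
Let $\C$ be a realizable code with at least two words, any two of which differ in at least $\delta wJ$ entries. Then $\C$ can be partitioned into two realizable codes with the same $a$ and $A$, each of size at least $2^{-18}|\C|$.
\end{lemma}

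\begin{IEEEproof}
Two independent uniform words of $\C$ are distinct with probability at least $\frac12$. Hence at some entry $(g,k)$ they differ with probability at least $\delta/2$. A uniformly random subset of $[q]$ separates two distinct symbols with probability $\frac12$. So for some $Y\subseteq[q]$, the fraction $\mu$ of words with $z_{g,k}\in Y$ satisfies $2\mu(1-\mu)\ge\delta/4$. Both $\mu$ and $1-\mu$ are at least $\delta/8=2^{-18}$. Each of the two parts is obtained by shrinking $\mathcal Z_k$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M,K\ge2$, $L\ge0$ and $H$ be integers with $\max\{M,2K\}\le H\le MK$, and let $0<r<\infty$. There is a network with $M$ SBSs, $K$ services, room for at most $H$ replicas, and $b_i/l_i=r$ for all $i$, on which every randomized algorithm with look-ahead $L$ has competitive ratio at least
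\[
1+c\min\left\{\frac r{L+1},\ H\ln\left(1+\frac{MK}H\right)\right\}.
\]
\end{theorem}

\begin{IEEEproof}
\textbf{\emph{(1) Choosing the parameters.}} Put $Q=MK/H\ge1$. We find $q,w,J$ to which Lemma~\ref{lem:code} applies and which satisfy
\begin{equation}\label{eq:par}
qw\le M,\qquad J\le K,\qquad H/8\le wJ\le H/2,\qquad \ln q=\Omega(\ln(1+Q)).
\end{equation}
If $Q\le(8w_0)^2$, take $q=2$, $w=\lfloor H/(2K)\rfloor$ and $J=2\lfloor K/2\rfloor$. Then $H/(4K)\le w\le H/(2K)\le M/2$ and $K/2\le J\le K$, so~\eqref{eq:par} holds.

Otherwise take
\[
q=\lfloor\sqrt Q\rfloor,\qquad w=w_0\lceil H/K\rceil,\qquad J=2q\left\lfloor\frac H{4qw}\right\rfloor.
\]
Since $w\le2w_0H/K=2w_0M/Q$, we have $qw\le M$. Since $H\ge M$, we have $K\ge Q$, and so
\[
\frac H{4qw}\ge\frac K{8w_0\sqrt Q}\ge1.
\]
It follows that $H/4\le wJ\le H/2$ and $J\le H/(2w)\le K$. Again~\eqref{eq:par} holds.

Let $\C_0$ be the code of Lemma~\ref{lem:code} and build its network. Its storage is $H_0\le H/2+K\le H$.

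\textbf{\emph{(2) Choosing the demands.}} Let
\begin{equation}\label{eq:p}
p=\left\lceil\frac{\log_2|\C_0|}{18}\right\rceil\ge\frac{wJ\log_2q}{108}=\Omega(H\ln(1+Q)).
\end{equation}
For $\ell=1,\dots,p$, split $\C_{\ell-1}$ by Lemma~\ref{lem:split}, using a fixed rule. Let $\C_\ell$ be one of the two parts, chosen by a fresh fair coin. Each split is possible because $|\C_{\ell-1}|\ge2^{-18(p-1)}|\C_0|>1$.

The sequence consists of blocks $0,\dots,p$, each with $L+1$ slots. Every slot of block $\ell$ has the demand of $\C_\ell$.

\textbf{\emph{(3) Bounding the optimum.}} A word of $\C_p$ is local in every slot. Loading it once and keeping it costs
\[
\Xi=H_0\left(1+\frac{p+1}\rho\right),
\]
apart from traffic. The total demand in a slot is at most $\sum_{g,k}a_{g,k}+\frac12$. Hence $\OPT\le\Xi+o(1)$ as $\epsilon\to0$, uniformly over the coins.

\textbf{\emph{(4) Bounding the online cost.}} A feasible placement that is not local has a positive minimum amount of far traffic, because its feasible schedules form a compact set. There are finitely many placements and possible codes $\C_\ell$. These minima therefore have a common positive lower bound, independent of $\epsilon$ and $D$. Choose $D$ so that any slot served from a nonlocal placement costs at least $\Xi+\delta wJp$.

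Fix the random choices of the algorithm. Let $x^\ell$ be its placement in the first slot of block $\ell$. The forecast in that slot ends with block $\ell$, so $x^\ell$ depends only on the first $\ell$ coins. Let $W$ count the indices $\ell\in[p]$ with $x^{\ell-1}\notin\C_\ell$. The two parts of each split are disjoint, so $\E W\ge p/2$.

Suppose all placements of the algorithm are local. By Lemma~\ref{lem:local} they are codewords, so storage and the initial loading cost exactly $\Xi$. For each index counted by $W$, the codewords $x^{\ell-1}$ and $x^\ell$ are distinct. At least $\delta wJ$ replicas are loaded between them. The total cost is therefore at least $\Xi+\delta wJW$. By the choice of $D$, the same bound holds if some placement is not local.

Every randomized algorithm thus has expected cost at least $\Xi+\delta wJp/2$ on this distribution. Using~\eqref{eq:par}, $H_0\le H$ and $p\ge1$, we get
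\[
\frac{\delta wJp/2}{\Xi}\ge\frac\delta{16}\cdot\frac p{1+2p/\rho}\ge\frac\delta{48}\min\{p,\rho\}.
\]
For sufficiently small $\epsilon$, the competitive ratio is at least $1+\frac\delta{96}\min\{p,\rho\}$. The theorem follows from~\eqref{eq:p}.
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the characterization in the abstract. They also show that the linear dependence on $\Lambda$ cannot be improved in general. Indeed, $|\X|\le(eMK/H)^H$, so~\eqref{eq:Lambda} shows that the networks of Theorem~\ref{thm:lower} force the ratio $1+\Omega(\Lambda)$.

\section{Conclusion}

For $M,K\ge2$ and $\max\{M,2K\}\le H\le MK$, the worst-case randomized competitive ratio of integral service placement with hard capacities is $1+\Theta(\min\{r/(L+1),H\ln(1+MK/H)\})$. Look-ahead therefore changes the order of this ratio only once $L+1$ is of larger order than $r/(H\ln(1+MK/H))$. On networks where few replicas have large price ratios, anchored episodes do better.

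The upper bounds hold for every network. The lower bound does not cover $K\le H<2K$, and it uses many users and widely varying demands. The optimal ratio in that storage range, and for polynomially bounded user counts and demands, remains open.

\appendices

\section{Proof of Lemma~\ref{lem:rates}}\label{app:rates}

It suffices to attain each bound separately. For the first, take $\eta_i=\ln(1+MK/H)$, so that $\kappa_i=H/(MK)$. Each of the two terms of $\Gamma_B$ is then at most $H\ln(1+MK/H)$.

For the second, $\X_B$ is a product over the SBSs. Both $\Gamma_B$ and $\log_2|\X_B|$ are therefore sums over the SBSs. Fix an SBS with storage $R$ and at least one replica in $B$. Let $2^Z$ be the number of subsets of its replicas in $B$ that fit, so that $Z\ge1$. Give the replica of service $k$ the rate
\[
\eta_k=(4\ln2)Zr_k/R.
\]
This SBS contributes at most $(4\ln2)Z<3Z$ to the first term of $\Gamma_B$. For the second term, $e^\eta-1\ge\eta e^{\eta/2}$ gives
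\[
\eta_k\kappa_k\le e^{-\eta_k/2}=2^{-2Zr_k/R}.
\]

For an integer $j\ge1$, let $n_j$ count these replicas of size at most $R/j$. Any $j$ of them fit together. If $n_j\ge j$, then $(n_j/j)^j\le\binom{n_j}j\le2^Z$. Hence $n_j\le j2^{Z/j}$ in all cases. The replicas with $R/(2j)<r_k\le R/j$ thus contribute at most $n_j2^{-Z/j}\le j$. Summing over the powers of two $j=1,2,4,\dots$ with $j\le Z$ gives at most $2Z$.

Let $j^*$ be the least power of two above $Z$. The remaining replicas have size at most $R/j^*$. Counting subsets gives $2^{\min\{n_{j^*},j^*\}}\le2^Z$, so $n_{j^*}\le Z$. Each of them contributes at most one. The total for this SBS is at most $3Z+2Z+Z=6Z$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

Let $\beta=2^{-7}$, so that $\delta=\beta^2/2$. The binary entropy of $\beta$ is less than $0.067$. The entropy bound on binomial sums gives, for $q\ge2$ and $n\ge1$,
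\begin{equation}\label{eq:vol}
\mathcal V_q(n):=\sum_{0\le i<\beta n}\binom niq^i\le2^{0.067n}q^{\beta n}\le q^{n/12}.
\end{equation}

Join two distinct vectors of $[q]^w$ if they differ in fewer than $\beta w$ positions. This graph has maximum degree less than $\mathcal V_q(w)$. Greedy coloring therefore uses at most $q^{w/12}$ colors. Fix such a coloring. Distinct columns of the same color differ in at least $\beta w$ positions, and the $J$ columns of a word have at most $q^{wJ/12}$ possible color sequences.

\emph{Case (a): $q=2$.} Let $V=\mathcal V_2(J)$. There are $V-1$ nonzero vectors $\xi\in\{0,\pm1\}^J$ with fewer than $\beta J$ nonzero entries. If $a$ is uniform on $\{0,\dots,V-1\}^J$, each satisfies $a\cdot\xi=0$ with probability at most $1/V$. We can thus fix $a$ with $a\cdot\xi\ne0$ for all of them. Set $a_{g,k}=a_k$.

The \emph{load} of row $g$ is $\sum_{k:z_{g,k}=1}a_k$. Distinct rows with the same load differ in at least $\beta J$ positions. Since either $V=1$ or $V>J$, the number of possible loads is at most $J(V-1)+1\le V^2$. By~\eqref{eq:vol}, this is at most $2^{J/6}$.

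There are $\binom J{J/2}^w\ge2^{wJ/2}$ balanced words. Classify them by their row loads and column colors. There are at most $2^{wJ/6+wJ/12}=2^{wJ/4}$ classes, so some class has at least $2^{wJ/4}$ words. This class is a realizable code: take the color classes as the sets $\mathcal Z_k$, the loads as $A_{g,1}$, and $A_{g,2}=\sum_ka_k-A_{g,1}$.

Two distinct words of the class differ in some row, and hence in at least $\beta J$ columns. In each such column they differ in at least $\beta w$ entries. Their distance is at least $\beta^2wJ\ge\delta wJ$.

\emph{Case (b): $w\ge w_0$ and $2q\mid J$.} Put $P=J/2$. We use the following result of Marcus, Spielman and Srivastava~\cite[Theorem 1.1]{MSS}. For $w\ge3$, there are $w$ perfect matchings between two sets of $P$ vertices whose union, as a multigraph, has all nontrivial eigenvalues at most $2\sqrt{w-1}$ in absolute value. The trivial eigenvalues are one copy each of $w$ and $-w$.

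Let $S$ and $S'$ be vertex sets on opposite sides. Splitting their indicator vectors into constant and mean-zero parts bounds the number of edges between them by
\begin{equation}\label{eq:mix}
\frac{w|S||S'|}P+2\sqrt{w|S||S'|}.
\end{equation}

Identify the vertices with $[J]$, and assign matching $g$ to row $g$. Number its edges $e=1,\dots,P$. If edge $e$ joins $k$ on the first side to $k'$ on the second, set
\[
a_{g,k}=2^P+2^e,\qquad a_{g,k'}=2^P-2^e.
\]
Set $A_{g,j}=2^PJ/q$. Then $\sum_ka_{g,k}=\sum_jA_{g,j}$. For a balanced word,
\[
\sum_{k:z_{g,k}=j}a_{g,k}-A_{g,j}=\sum_e\xi_e2^e,
\]
where $\xi_e\in\{0,\pm1\}$ is nonzero exactly when just one end of $e$ has symbol $j$ in row $g$. Such a sum vanishes only if every $\xi_e$ does, since its largest nonzero term exceeds all the others combined in absolute value. The load equations in~\eqref{eq:code} therefore say exactly that the two ends of each edge of matching $g$ have the same symbol in row $g$.

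To count these balanced words, divide each matching into batches of $q$ edges and label each batch by a permutation of $[q]$. Since $q!\ge q^{q/2}$, this gives at least $(q!)^{wP/q}\ge q^{wJ/4}$ words. Some sequence of column colors is shared by at least $q^{wJ/4-wJ/12}=q^{wJ/6}$ of them. Take these color classes as the sets $\mathcal Z_k$. This defines a realizable code of the required size.

For two distinct codewords, let $F$ be the nonempty set of edges on which their symbols differ. Let $S$ and $S'$ be the endpoints of $F$ on the two sides, and put $\mu=\sqrt{|S||S'|}$. By the coloring, each endpoint meets at least $\beta w$ edges of $F$. Together with~\eqref{eq:mix}, this gives
\[
\beta w\mu\le|F|\le w\mu^2/P+2\sqrt w\,\mu.
\]
Hence $\mu\ge(\beta-2/\sqrt w)P\ge\beta P/2$, because $w\ge2^{18}$. The words differ in $2|F|\ge\beta^2wP=\delta wJ$ entries. \hfill$\blacksquare$

\end{document}
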